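# How Many Tasks Can a Feature Learner Memorize? A Budget of $d$ per Attention Head

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature learner of Gu, Xu and Zdeborová predicts single-index targets in context by applying a nonlinear readout to one linear attention head. We ask how well it can memorize a pool of $N_0$ tasks in dimension $d$ when it has $H$ heads and all its parts are optimized jointly. We prove that the heads supply a total budget $Hd$, and that the error on each task is bounded below by an explicit function of that task's share. For $\log d\ll H\le d^{c_0}$ the bound is attained: the optimal memorization error is the convex envelope of the single-head error curve, evaluated at $Hd/N_0$. The envelope has a linear piece for every teacher once the context is long enough. There, every optimal learner memorizes part of the pool and does no better on the rest than on new tasks, although the tasks are exchangeable. At long contexts, three heads already reverse the predicted memorization advantage of the kernel learner.

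## 1 Introduction

A model pretrained on a finite pool of tasks can perform in-context learning (ICL) in two ways. It can recognize a task it has seen, or it can solve the task from the demonstrations alone. Experiments show that the pool size decides between the two, and that the threshold can grow with model capacity [2]. For one linear attention head, high-dimensional analyses place the threshold at $N_0\approx d$ [3, 4]. With a linear readout, the nonlinear part of a single-index teacher only acts as noise [5].

Gu, Xu and Zdeborová [1] add a nonlinearity either before attention (the *kernel learner*) or after it (the *feature learner*). They train the feature learner in two stages and compute its errors with the replica method. For small pools they find that the kernel learner, which has many more parameters, memorizes better. They leave jointly trained readouts open.

Their readout suggests another way to add parameters. With a linear readout, several linear attention heads collapse into one. A nonlinear readout, however, can use some heads to recognize the task and then choose among the others. Our question is how much memorization this allows. The problem is not convex, and its solution need not treat the tasks alike, so the self-averaging over tasks assumed in [1, 4] is unavailable.

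We make three contributions, all with rigorous proofs.

- **A memory budget.** For arbitrary attention matrices and an arbitrary measurable readout, the per-task errors obey one additive constraint with total $Hd$.
- **The exact optimum and its structure.** With more than logarithmically many heads, the optimal error is a convex envelope, and reaching it costs nothing in generalization. For large pools and long enough contexts, the optimum must break the symmetry between tasks.
- **A fixed number of heads.** At long contexts we determine the optimum up to one head, and compare it with the kernel learner.

Partial memorization of a pool, and circuits that recognize a task from a pooled statistic, have been observed in trained Transformers [6]. Heads also specialize to the output coordinates of multi-task regression [7]. Capacity results such as [8, 9] concern stored input–output pairs, whereas our tasks must be solved on fresh prompts. Our constructions are mixtures of experts [10].

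The closest mathematical precedent is the theory of effective bandwidths in multiuser communication [11, 12]. The shares below have a similar form, and the resolvent computation in Lemma 4 is of the same type as in [12]. There the antenna gains are independent of the random signatures. Here their analogues are optimized after seeing the pool and the context, which is the main difficulty.

## 2 Settings

### 2.1 Task

We use the model of [1] with noiseless labels, unlimited pretraining prompts, and equal training and inference lengths. The pool consists of independent uniform unit vectors $e_1,\dots,e_{N_0}\in\mathbb R^d$. A prompt for a task $e$ has independent inputs $x_0,\dots,x_L$, uniform on $\mathbb S^{d-1}(\sqrt d)$, and labels $y_\ell=\sigma_\star(e^\top x_\ell)$. The learner must predict $y_0$.

The teacher $\sigma_\star$ is measurable and has polynomial growth. Its normalized Hermite coefficients satisfy $c_0(\sigma_\star)=0$, $\sum_{k\ge1} c_k^2=1$ and $\mu_1:=c_1\ne0$. Below, $c_k$ with $k\ge1$ denotes these coefficients, and $c_0$ alone denotes a small absolute constant.

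### 2.2 Multi-head feature learner

An *$H$-head learner* consists of matrices $W_1,\dots,W_H\in\mathbb R^{d\times d}$ and a measurable readout $f:\mathbb R^H\to\mathbb R$. Both may depend arbitrarily on the pool. It predicts

$$
\widehat y=f(u_1,\dots,u_H),\qquad u_a=x_0^\top W_aV,\qquad V:=\frac1{\mu_1L}\sum_{\ell=1}^Ly_\ell x_\ell .
$$

The case $H=1$ is the architecture of [1]. As there, the readout sees only the attention outputs.

Let $\mathcal E_j$ be the mean squared error on a fresh prompt for task $e_j$. The memorization error is $\mathcal E_M:=N_0^{-1}\sum_j\mathcal E_j$. The generalization error $\mathcal E_G$ is the error on a fresh uniform task. Joint training minimizes $\mathcal E_M$, and we write $\mathcal E_H^\star$ for its infimum over all $H$-head learners.

We take $d\to\infty$ with

$$
\frac Ld\to\alpha\in(0,\infty),\qquad \frac{Hd}{N_0}\to b\in(0,\infty),\qquad\text{and set}\quad\tau:=\frac1{\alpha\mu_1^2}.
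$$

### 2.3 The single-head curve

For $b\ge0$, let $z(b)\in(0,\frac1{1+\tau}]$ be the solution of

$$
b=\frac1z-\frac{\tau}{1-z}. \tag{1}
$$

Equivalently, $z(1/\kappa)$ is the mean of $s/(s+\tau)$ under the Marchenko–Pastur law of the sample covariance of $\kappa d$ isotropic vectors. Define

$$
\Psi(\varepsilon):=1-\sum_{k\ge1}c_k^2(1-\varepsilon)^k,\qquad F(b):=\Psi\big(\tau z(b)\big).
$$

The function $\Psi$ is continuous, increasing and concave on $[0,1]$, and $F$ is continuous and decreasing.

In [1], $F(1/\kappa)$ is the memorization error of the two-stage learner when $N_0=\kappa d$. The value $F(0)$ is its error at infinite task diversity, where memorization gives no benefit. We write $\check F$ for the largest convex function below $F$ on $[0,\infty)$.

## 3 Main results

Theorem 1 limits every learner, however it is trained.

**Theorem 1 (memory budget).** *There is an absolute constant $c_0>0$ such that the following holds for $1\le H\le d^{c_0}$, with probability tending to one over the pool. For every $H$-head learner there are shares $b_1,\dots,b_{N_0}\ge0$ such that*

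$$
\sum_jb_j\le(1+o(1))\,Hd,\qquad \mathcal E_j\ge F(b_j)-o(1)\quad\text{for all but }o(N_0)\text{ tasks}.
$$

*The error terms are uniform over learners. In particular, $\mathcal E_H^\star\ge\check F(b)-o(1)$.*

The proof, in Appendix A, allows the readout to see the task and all the demonstrations. The bound therefore covers any context-dependent gating or normalization of the heads.

**Theorem 2 (exact optimum).** *If $H\le d^{c_0}$ and $H/\log d\to\infty$, then in probability*

$$
\mathcal E_H^\star\longrightarrow\check F(b).
$$

*There are learners for which $\mathcal E_M\to\check F(b)$ and $\mathcal E_G\to F(0)$ simultaneously.*

So $H$ heads do two things. They divide the task diversity by $H$, and they convexify the error curve. They also remove the tradeoff of [1], in which a small pool improves memorization at the expense of generalization. The learner constructed in Appendix B spends $o(H)$ heads on recognizing the task, and assigns each remaining head a group of tasks.

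The next result shows that convexification matters for every teacher.

**Corollary 1 (selective memorization).** *In the setting of Theorem 2, suppose $\alpha\mu_1^2>1$ and $b<b_*:=2(1-\tau)$. Then $\check F(b)<F(b)$. Every sequence of learners with $\mathcal E_M\to\check F(b)$ has $\mathcal E_j=F(0)+o(1)$ on a fraction at least $1-b/b_*-o(1)$ of the pool.*

*For the linear teacher,*

$$
\check F(b)=\frac{1-b/4}{1+\alpha}\qquad(b\le b_*).
$$

*For $b<b_*$, a fraction $b/b_*+o(1)$ of the tasks then has error $\frac1{2\alpha}+o(1)$, and all but $o(N_0)$ of the others have error $\frac1{1+\alpha}+o(1)$. For this teacher $\check F(b)=F(b)$ if $b\ge b_*$ or $\alpha\le1$.*

For the linear teacher, once $N_0$ exceeds $Hd/b_*$, further tasks do not degrade the stored ones. The learner keeps $Hd/b_*$ tasks at a fixed accuracy and ignores the rest of the pool.

Theorem 1 also applies to $H=1$. It shows that the two-stage solution of [1] is globally optimal whenever $F(1/\kappa)=\check F(1/\kappa)$. For the linear teacher this holds if $\alpha\le1$ or $\kappa\le\frac{\alpha}{2(\alpha-1)}$.

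At long contexts a single extra head is enough to recognize the task. Define

$$
\psi(b):=\begin{cases}1-b/4,&0\le b\le2,\\ 1/b,&b\ge2,\end{cases}
\qquad
\Lambda:=\frac{\mathbb E[\sigma_\star'(G)^2]}{\mu_1^2},\quad G\sim\mathcal N(0,1).
$$

**Theorem 3 (fixed number of heads).** *Suppose $\sigma_\star$ is $C^1$ and $\sigma_\star'$ has polynomial growth. Fix $H\ge1$ and let $N_0/d\to\kappa\in(0,\infty)$. For every $\epsilon>0$ and all sufficiently large $\alpha$, with probability tending to one,*

$$
\Lambda\,\psi\!\left(\frac H\kappa\right)-\epsilon\ \le\ \alpha\,\mathcal E_H^\star\ \le\ \Lambda\,\psi\!\left(\frac{H-1}\kappa\right)+\epsilon .
$$

The two-stage learner has $\alpha\mathcal E_M\to\Lambda\min(1,\kappa)$, so to leading order it gains nothing from memorization when $\kappa\ge1$. With two heads there is a gain at every $\kappa$.

For the quadratic teacher used in [1], $\Lambda=5/3$. The replica calculation there gives the kernel learner the error $\kappa/\alpha$, which is better than the two-stage learner's when $\kappa<5/3$. Since $\psi(b)\le1/b$, Theorem 3 gives

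$$
\mathcal E_3^\star\le\frac56\cdot\frac\kappa\alpha+o(\alpha^{-1})\qquad\text{for every }\kappa .
$$

Thus three heads, with $3d^2$ attention parameters, beat the predicted error of the kernel learner, which has order $d^4$ of them. Corollary 1 and Theorem 3 are proved in Appendix C.

## 4 Conclusion and Future Work

A nonlinear readout turns attention heads into memory. Each head adds $d$ to a budget shared by the pool, and the best use of the budget can be unequal.

Some cases remain open. For $H=O(\log d)$ and finite $\alpha$, we prove the lower bound but do not show in general that it is attained. We have not optimized $c_0$. Some upper limit on $H$ is necessary, because $2d$ heads can reveal $x_0V^\top$, and hence both the query and the task. Finally, our results concern global optima with unlimited prompts and an unrestricted readout. They do not say whether gradient descent finds these optima.

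## Appendix A. Proof of Theorem 1

We first reduce the error on a task to a ridge regression over a fixed space of matrices (Lemmas 1–3). We then bound what one such space can do for all tasks together (Lemmas 4–6).

### A.1 Preliminaries

Set $K:=H\log d$. We write $P\lesssim Q$, or $P=O^*(Q)$, if $|P|\le K^CQ$ for all large $d$, with $C$ an absolute constant. We choose $c_0$ so small that each of the finitely many such factors below is at most $d^{1/100}$. Note that $N_0\lesssim d$ and $d=O(N_0)$. We use three facts.

**(F1)** By rotational invariance, $V=\lambda e+\nu\omega$, where $\nu\ge0$ and $\omega$ is uniform on the unit sphere of $e^\perp$, independently of $(\lambda,\nu)$. The law of $(\lambda,\nu)$ does not depend on $e$. By [1, Lemma 2], $\lambda\to1$ and $\nu^2\to\tau$ in every $L^r$ with $r<\infty$.

**(F2)** The density of $e^\top x_0$ is at most a constant times the standard Gaussian density [1, proof of Lemma 1]. Hence $\sigma_\star$ can be approximated in $L^2$ by bounded continuous functions, uniformly in $d$.

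**(F3)** Let $\Theta:=[e_1,\dots,e_{N_0}]$. With probability tending to one, $\|\Theta\|_{\rm op}^2=O(H)$. The same holds when the $e_j$ are $\mathcal N(0,I_d/d)$. We work on this event.

### A.2 Reduction to a distance

Let $\mathcal W:=\operatorname{span}(W_1,\dots,W_H)$ and $\mathcal WV:=\{WV:W\in\mathcal W\}$.

**Lemma 1.** *Uniformly over learners and tasks, $\mathcal E_j\ge\mathbb E_V\,\Psi\big(\operatorname{dist}^2(e_j,\mathcal WV)\big)-o(1)$.*

*Proof.* Given $V$, the prediction is a function of the projection of $x_0$ on $\mathcal WV$. If $x_0$ were standard Gaussian, Mehler's formula would give the minimal error $\Psi(\operatorname{dist}^2(e_j,\mathcal WV))$.

The projection of $x_0$ on $\mathcal WV+\mathbb Re_j$ is within total variation $O(H/d)$ of a standard Gaussian [13]. For a bounded teacher we may clip the readout, so the minimal errors under the two laws differ by $O(H/d)$. The general case follows from (F2) and the triangle inequality in $L^2$. ∎

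### A.3 Removing the dependence on the context

The best matrix in $\mathcal W$ depends on $V$, and it can cancel part of the noise $\nu\omega$. The next lemma shows that only a low-rank part can be cancelled. It is a quantitative form of Amitsur's lemma [14], in the spirit of Kane's anticoncentration argument [15].

Let $\mathcal K$ be the set of $W\in\mathcal W$ within Frobenius distance $K\sqrt d$ of a matrix of rank at most $H+2$.

**Lemma 2.** *For any task $e$, with probability $1-o(1)$ over $V$, every vector of $\mathcal WV$ of norm at most one equals $WV$ for some $W\in\mathcal K$. The error term is uniform in $e$ and $\mathcal W$.*

*Proof.* Condition on $(\lambda,\nu)$ with $\nu\ge\sqrt\tau/2$, and write $V=V(\omega)$. Let $h\le H$ be the maximal dimension of $\mathcal WV(\omega)$; the case $h=0$ is trivial. Choose $B_1,\dots,B_h\in\mathcal W$ such that

$$
\Omega(\omega):=B_1V(\omega)\wedge\dots\wedge B_hV(\omega)
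$$

is not identically zero. Being a polynomial, it is nonzero almost surely, and then the $B_aV$ span $\mathcal WV$.

Let $\omega'$ be uniform on the unit sphere of $\{e,\omega\}^\perp$, and put $\omega_\phi:=\omega\cos\phi+\omega'\sin\phi$. The map $\phi\mapsto\Omega(\omega_\phi)$ is a trigonometric polynomial of degree at most $h$. So the spherical curve $\Omega(\omega_\phi)/|\Omega(\omega_\phi)|$ meets almost every central hyperplane at most $2h$ times. By Crofton's formula [16], its length is at most $2\pi h$. The law of $(\omega_\phi,\partial_\phi\omega_\phi)$ does not depend on $\phi$, so the expected speed at $\phi=0$ is at most $h$.

Given $\omega$, choose linear combinations $\widetilde B_a$ of the $B_a$ for which the vectors $\widetilde B_aV$ are orthonormal. This multiplies $\Omega$ by a constant. Let $\Pi$ project on $(\mathcal WV)^\perp$ and let $Q$ project on $\{e,\omega\}^\perp$. Differentiating the wedge product shows that the squared speed is $\nu^2\sum_a|\Pi\widetilde B_a\omega'|^2$.

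For every matrix $T$ we have $\mathbb E|T\omega'|^4\le3(\mathbb E|T\omega'|^2)^2$. By Hölder's inequality, $\mathbb E|T\omega'|\ge\|TQ\|_F/\sqrt{3d}$. Applying this to the stacked matrices $\Pi\widetilde B_a$ gives

$$
\mathbb E_\omega\Big(\sum_a\|\Pi\widetilde B_aQ\|_F^2\Big)^{1/2}\le\frac{H\sqrt{3d}}\nu .
$$

By Markov's inequality, the square root is at most $K\sqrt d$ with probability $1-O(1/\log d)$.

A vector of $\mathcal WV$ of norm at most one is $WV$ with $W=\sum_ar_a\widetilde B_a$ and $|r|\le1$. Then $\|\Pi WQ\|_F\le K\sqrt d$, and $W-\Pi WQ$ has rank at most $H+2$. ∎

For a linear space $\mathcal X$ of traceless matrices, define

$$
\varepsilon_j(\mathcal X):=\min_{Y\in\mathbb RI+\mathcal X}\Big\{|e_j-Ye_j|^2+\frac\tau d\|Y\|_F^2\Big\}\le1 .
$$

**Lemma 3.** *For every $\mathcal W$ there is a space $\mathcal X$ of traceless matrices, of dimension at most $H$, with the following property. For all but $o(N_0)$ tasks, with probability $1-o(1)$ over $V$,*

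$$
\operatorname{dist}^2(e_j,\mathcal WV)\ge\varepsilon_j(\mathcal X)-o(1).
$$

*Proof.* By Lemma 2, the projection of $e_j$ on $\mathcal WV$ is $WV$ for some $W\in\mathcal K$, with probability $1-o(1)$. There are finitely many tasks, so this remains true for the compact set $\mathcal K':=\mathcal K\cap\{\|W\|_F\le\rho\}$ if $\rho$ is large enough. No estimate below depends on $\rho$.

Choose a basis $B_1,\dots,B_h\in\mathcal K'$ of the span of $\mathcal K'$ with maximal absolute determinant. By Cramer's rule, every $W\in\mathcal K'$ is $\sum_ar_aB_a$ with $|r_a|\le1$.

Let $U$ be spanned by the top $H+2+\lceil d^{3/4}\rceil$ left singular vectors of each $B_a$, and let $P$ project on $U^\perp$. By the definition of $\mathcal K$ and the Eckart–Young theorem, the matrices $Y_a:=PB_a$ satisfy

$$
\|Y_a\|_F\le Kd^{1/2},\qquad\|Y_a\|_{\rm op}\le Kd^{1/8}.
$$

Let $\mathcal X$ be spanned by the traceless parts of the $Y_a$.

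Fix $e=e_j$. The second-moment formulas for linear and quadratic forms on the sphere give, in $L^2$ norm over $\omega$,

$$
\langle Y_a\omega,Y_{a'}\omega\rangle-\frac{\langle Y_a,Y_{a'}\rangle_F}d\lesssim d^{-3/8},\qquad
\langle e,Y_a\omega\rangle\lesssim d^{-3/8},\qquad
\langle Y_ae,Y_{a'}\omega\rangle\lesssim d^{-1/4}.
$$

Apply Chebyshev's inequality to these $O(H^2)$ quantities. With probability $1-o(1)$, simultaneously for all $Y=PW$ with $W\in\mathcal K'$,

$$
\begin{aligned}
|e-YV|^2&=|e-\lambda Ye|^2+\frac{\nu^2}d\|Y\|_F^2+o(1)\\
&\ge\min\Big(1,\frac{\nu^2}{\lambda^2\tau}\Big)\,\varepsilon_j(\mathcal X)-o(1)=\varepsilon_j(\mathcal X)-o(1).
\end{aligned}
$$

Finally, $|e-WV|\ge|Pe-YV|\ge|e-YV|-|(I-P)e|$. The last term is $o(1)$ for all but $o(N_0)$ tasks, because

$$
\sum_j|(I-P)e_j|^2\le\|\Theta\|_{\rm op}^2\dim U\lesssim d^{3/4}. \qquad∎
$$

### A.4 A uniform ridge inequality

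Let $\eta:=\frac\tau{2(1+\tau)}$. Call a family $(t_j,\gamma_j)_{j\le N_0}$, with $t_j\in\mathbb R^H$ and $\gamma_j\in\mathbb R$, *admissible* if $|t_j|,|\gamma_j|\le K^5$ and

$$
A:=I_H-\frac1d\sum_j\frac{t_jt_j^\top}{1+|t_j|^2}\succeq\eta I_H .
$$

For matrices $X^1,\dots,X^H$ and $t\in\mathbb R^H$, write $X(t):=\sum_at_aX^a$.

**Lemma 4.** *With probability tending to one, for all admissible families and all traceless $X^1,\dots,X^H$ with $\sum_a\|X^a\|_F^2\le d$,*

$$
\sum_j|X(t_j)e_j-\gamma_je_j|^2+\sum_{a,a'}A_{aa'}\langle X^a,X^{a'}\rangle_F\ \ge\ \sum_j\frac{\gamma_j^2}{1+|t_j|^2}-d^{3/4}. \tag{2}
$$

*Proof.* Denote the sum on the right by $T$, so that $T\lesssim d$. It suffices to prove (2) for Gaussian columns $e_j\sim\mathcal N(0,I_d/d)$, with error $O(d^{2/3})$. Indeed, these satisfy $\max_j|e_j|^2\le1+d^{-1/3}$ with probability tending to one. Normalizing them then divides the left side by at most $1+d^{-1/3}$.

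Fix an admissible family and set

$$
\beta:=\frac1d\sum_j\frac{\gamma_jt_j}{1+|t_j|^2}.
$$

Add $2\sum_a\beta_a\operatorname{Tr}X^a$ to the left side of (2), and let $\Phi(\Theta)$ be the minimum over *all* matrices $X^a$. The added term vanishes on traceless matrices, so it suffices to bound $\Phi$ from below.

We use the Hanson–Wright inequality in the following form. For a standard Gaussian vector $g$, we have $|g^\top Bg-\operatorname{Tr}B|\le C\|B\|_F\log d$ with probability at least $1-d^{-10}$.

**Step 1: the resolvent.** Fix a row $i$, and let $e_j'\in\mathbb R^{d-1}$ be $e_j$ with coordinate $i$ deleted. Put

$$
\zeta_j:=t_j\otimes e_j',\qquad\Xi:=[\zeta_1,\dots,\zeta_{N_0}],\qquad R:=(A\otimes I+\Xi\Xi^\top)^{-1}.
$$

Let $R_j$ be defined like $R$, with $\zeta_j$ removed from $\Xi$ and the same $A$. These resolvents have norm at most $1/\eta$, and $R_j-R$ has rank at most one.

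Let $\Gamma$ be the $H\times H$ matrix of the traces of the blocks of $R$, divided by $d$. Define $w_j\in\mathbb R^H$ by

$$
(w_j)_a:=\sum_{a'}e_j'^\top(R_j)_{aa'}e_j'\;(t_j)_{a'} .
$$

Then $t_j^\top w_j=\zeta_j^\top R_j\zeta_j\ge0$. By Hanson–Wright, $|w_j-\Gamma t_j|\lesssim d^{-1/2}$ for all $j$, with probability at least $1-d^{-5}$.

Now take block traces in $I=R(A\otimes I)+\sum_jR\zeta_j\zeta_j^\top$, and use $R\zeta_j=R_j\zeta_j/(1+t_j^\top w_j)$. This gives

$$
\Big(1-\frac1d\Big)I_H=\Gamma A+\frac1d\sum_j\frac{w_jt_j^\top}{1+t_j^\top w_j}
=\Gamma\Big(A+\frac1d\sum_j\frac{t_jt_j^\top}{1+t_j^\top\Gamma t_j}\Big)+O^*(d^{-1/2}).
$$

Let $m$ be the top eigenvalue of $\Gamma$, with unit eigenvector $v$. If $m\ge1$, then $m/(1+t_j^\top\Gamma t_j)\ge1/(1+|t_j|^2)$. Testing the identity on $v$ therefore gives

$$
1+O^*(d^{-1/2})\ge m\,v^\top Av+v^\top(I-A)v\ge1+(m-1)\eta .
$$

So in all cases $m\le1+O^*(d^{-1/2})$. The matrix $M:=I-\Xi^\top R\,\Xi$ satisfies $0\preceq M\preceq I$, and

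$$
M_{jj}=\frac1{1+t_j^\top w_j}\ge\frac1{1+|t_j|^2}-O^*(d^{-1/2}). \tag{3}
$$

**Step 2: the value for a fixed family.** The objective defining $\Phi$ is a sum over the rows of the matrices $X^a$. In row $i$, let $\xi:=(X^a_{ii})_{a\le H}$ collect the diagonal entries. Minimizing over the other entries is a ridge regression with design $\Xi$, and leaves

$$
y^\top My+\xi^\top A\xi+2\beta^\top\xi,\qquad y_j:=(\gamma_j-t_j^\top\xi)\,\Theta_{ij}.
$$

Row $i$ of $\Theta$ is independent of $M$. Apply Hanson–Wright to each coefficient of the quadratic polynomial $\xi\mapsto y^\top My$, and then use (3). Simultaneously for all $\xi$,

$$
y^\top My\ge\frac1d\sum_j\frac{(\gamma_j-t_j^\top\xi)^2}{1+|t_j|^2}-O^*(d^{-1/2})(1+|\xi|^2).
$$

The first term on the right equals $T/d-2\beta^\top\xi+\xi^\top(I-A)\xi$. So row $i$ contributes at least

$$
\frac Td+|\xi|^2-O^*(d^{-1/2})(1+|\xi|^2)\ge\frac Td-O^*(d^{-1/2}).
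$$

Summing over the rows, $\Phi\ge T-O^*(d^{1/2})$ with probability at least $1-d^{-3}$.

**Step 3: uniformity.** Let $\mathcal C$ be the convex set $\{\|\Theta\|_{\rm op}\le K\}$, which has probability $1-o(1)$. With $\Xi$ now formed from the full columns $e_j$, the minimizer is

$$
[X^1,\dots,X^H]=\big(\Theta\operatorname{diag}(\gamma)\,\Xi^\top-\beta^\top\otimes I\big)\big(A\otimes I+\Xi\Xi^\top\big)^{-1}.
$$

On $\mathcal C$ its operator norm is $O^*(1)$. By the envelope theorem,

$$
\nabla_{e_j}\Phi=2\big(X(t_j)-\gamma_jI\big)^\top\big(X(t_j)-\gamma_jI\big)e_j ,
$$

which has norm $O^*(1)$. Hence $\Phi$ is $O^*(\sqrt d)$-Lipschitz on $\mathcal C$ in Frobenius norm.

Extend $\Phi|_{\mathcal C}$ to all $\Theta$ with the same Lipschitz constant. By Step 2, the median of the extension is at least $T-O^*(d^{1/2})$. The entries of $\Theta$ have variance $1/d$, so Gaussian concentration gives

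$$
\mathbb P\big(\Theta\in\mathcal C,\ \Phi<T-d^{2/3}\big)\le\exp\big(-d^{4/3}/K^C\big).
$$

The admissible families have a $d^{-2}$-net, in the supremum norm and consisting of admissible families, of size $\exp(O^*(d))$. A union bound proves the Gaussian inequality on this net. On $\mathcal C$, and for $\sum_a\|X^a\|_F^2\le d$, moving to the nearest net point changes each side of (2) by $O^*(1)$. ∎

### A.5 The budget inequality

Let $\mathcal X$ be any space of traceless matrices of dimension at most $H$. Let $X_j$ minimize $|e_j-Xe_j|^2+\frac\tau d\|X\|_F^2$ over $X\in\mathcal X$, and put $p_j:=e_j^\top X_je_j$. The normal equations give

$$
p_j=|X_je_j|^2+\frac\tau d\|X_j\|_F^2,\qquad|e_j-X_je_j|^2+\frac\tau d\|X_j\|_F^2=1-p_j . \tag{4}
$$

In particular $0\le p_j<1$. Define

$$
\delta_j:=\frac{p_j}{1-p_j},\qquad\bar b_j:=p_j+\tau\delta_j .
$$

The identity matrix is orthogonal to $\mathcal X$. Optimizing its coefficient $r$ gives

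$$
\varepsilon_j(\mathcal X)=\min_r\big\{(1-r)^2(1-p_j)+\tau r^2\big\}=\frac{\tau(1-p_j)}{\tau+1-p_j}=\tau z(\bar b_j), \tag{5}
$$

where the last equality follows by substitution in (1).

Call task $j$ *regular* if $\|X_j\|_F^2\ge d/K^4$. By (4), a regular task has $0<\delta_j\le K^4/\tau$.

We need the following scaling theorem [17, 18].

**Lemma 5.** *Let finitely many nonzero vectors of an $h$-dimensional space carry positive weights $w_j$ with total $hD$. Suppose that the vectors in any proper nonzero subspace $\mathcal Y$ have total weight less than $D\dim\mathcal Y$. Then there is a basis in which their coordinate vectors $v_j$ satisfy $\sum_jw_j\,v_jv_j^\top/|v_j|^2=DI_h$.*

**Lemma 6.** *On the event of Lemma 4, for large $d$ and every $\mathcal X$,*

$$
\sum_{j\ \mathrm{regular}}\bar b_j\le(1+1/K)\,Hd .
$$

*Proof.* Suppose not, and put $d':=(1+1/K)d$. Choose a nonempty set $J$ of regular tasks, minimal under inclusion, such that

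$$
\sum_{j\in J}\bar b_j\ge d'h,\qquad h:=\dim\operatorname{span}\{X_j:j\in J\}.
$$

Write this sum as $hD$. By minimality, $d'\le D\le d'+\max_{j\in J}\bar b_j=d'+O^*(1)$. Also by minimality, every proper nonzero subspace $\mathcal Y$ of the span carries weight less than $d'\dim\mathcal Y$.

Lemma 5 therefore gives a basis $X^1,\dots,X^h$ of the span such that

$$
X_j=X(v_j),\qquad\sum_{j\in J}\bar b_j\,\hat v_j\hat v_j^\top=DI_h,\qquad\hat v_j:=v_j/|v_j| .
$$

Rescale the basis by a common factor so that $\sum_a\|X^a\|_F^2=d$. For $j\in J$ set

$$
t_j:=\sqrt{\delta_j}\,\hat v_j,\qquad\gamma_j:=\sqrt{\delta_j}/|v_j| .
$$

Then $X(t_j)=\gamma_jX_j$ and $1/(1+|t_j|^2)=1-p_j$. For $j\notin J$ set $t_j=0$ and $\gamma_j=0$. If $h<H$, pad the vectors and the basis with zeros.

This family is admissible. First, $\|X_j\|_F\le|v_j|\sqrt d$, so regularity gives $\gamma_j\le K^2\sqrt{\delta_j}\le K^5$. Second, $p_j\le\bar b_j/(1+\tau)$, so

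$$
A=I-\frac1d\sum_{j\in J}p_j\hat v_j\hat v_j^\top\succeq\Big(1-\frac D{(1+\tau)d}\Big)I\succeq\eta I .
$$

By (4), the first sum in (2) equals $\sum_j\gamma_j^2(1-p_j)-\frac\tau d\sum_j\|X(t_j)\|_F^2$. The term $\sum_j\gamma_j^2(1-p_j)$ cancels against the right side of (2), which leaves

$$
\sum_{a,a'\le h}\Big(A-\frac\tau d\sum_jt_jt_j^\top\Big)_{aa'}\langle X^a,X^{a'}\rangle_F\ge-d^{3/4}.
$$

On the first $h$ coordinates, the matrix in parentheses is $I_h-\frac1d\sum_{j\in J}\bar b_j\hat v_j\hat v_j^\top=(1-D/d)I_h$. So the left side equals $d-D\le-d/K$. This is a contradiction, since $K\le d^{1/100}$. ∎

### A.6 Final proof of Theorem 1

Given a learner, take $\mathcal X$ from Lemma 3. By Lemmas 1 and 3, Eq. (5) and the uniform continuity of $\Psi$, we have $\mathcal E_j\ge F(\bar b_j)-o(1)$ for all but $o(N_0)$ tasks.

Set $b_j:=\bar b_j$ for regular tasks and $b_j:=0$ otherwise. Lemma 6 bounds $\sum_jb_j$. If an irregular task has $p_j\le1/K$, then $F(\bar b_j)=F(0)-o(1)$, so replacing $\bar b_j$ by zero is harmless.

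It remains to count the irregular tasks with $p_j>1/K$. Since $p_j=\langle X_j,e_je_j^\top\rangle_F$, each of them satisfies $\|\operatorname{proj}_{\mathcal X}(e_je_j^\top)\|_F^2>K^2/d$. The Gram matrix of the matrices $e_je_j^\top$ is the entrywise square of $\Theta^\top\Theta$. By Schur's inequality, its norm is at most $\|\Theta\|_{\rm op}^2$. Hence

$$
\sum_j\|\operatorname{proj}_{\mathcal X}(e_je_j^\top)\|_F^2\le H\|\Theta\|_{\rm op}^2=O(H^2).
$$

So there are $O(H^2d/K^2)=O(d/\log^2d)=o(N_0)$ such tasks.

Finally, $\check F$ is convex, nonincreasing, and continuous at $b$. Jensen's inequality gives $\mathcal E_M\ge\check F(b)-o(1)$. ∎

## Appendix B. Proof of Theorem 2

**Step 1: one head for one group.** Fix $b'>0$ and a group of $n=\lfloor d/b'\rfloor$ tasks. Following [1], set

$$
S:=\frac dn\sum_{j\in\text{group}}e_je_j^\top,\qquad R:=(S+\tau I)^{-1},\qquad W:=SR=I-\tau R .
$$

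Let $R_j$ be $R$ with task $j$ removed. Then $Re_j=R_je_j/(1+\frac dne_j^\top R_je_j)$. By concentration of quadratic forms and the Marchenko–Pastur theorem, $e_j^\top We_j$, $|We_j|^2$ and $\|W\|_F^2/d$ converge in probability to constants.

These quantities are bounded and the tasks are exchangeable, so the limits can be computed by averaging over the group. With $\varepsilon:=\tau z(b')$, the average of $e_j^\top We_j$ is

$$
\frac1d\operatorname{Tr}(S^2R)=1-\frac\tau d\operatorname{Tr}(SR)\longrightarrow1-\varepsilon .
$$

Since $W(S+\tau I)W=S^2R$, the quantity $|We_j|^2+\frac\tau d\|W\|_F^2$ has the same average. By (F1) and $\|W\|_{\rm op}\le1$, it follows that

$$
e_j^\top WV\to1-\varepsilon,\qquad|WV|^2\to1-\varepsilon .
$$

For $b'=0$ the same limits hold for the *default head* $W=I/(1+\tau)$, on any task.

Thus $(e_j^\top x_0,\,x_0^\top WV)$ converges in law to a Gaussian pair with squared correlation $1-\varepsilon$. By Mehler's formula and (F2), there is a bounded continuous scalar readout whose limiting error is as close as we wish to $\Psi(\varepsilon)=F(b')$.

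**Step 2: recognizing the task.** Let $k:=\lceil\sqrt{H\log d}\,\rceil$, so that $\log d\ll k\ll H$. Use $k$ rank-one heads with outputs $(x_0)_1V_a$ for $a\le k$. They reveal the line through $\Pi V$, where $\Pi$ keeps the first $k$ coordinates.

Declare the task to be $e_i$ if $i$ is the only index with

$$
|\cos(\Pi V,\Pi e_i)|>\tfrac12(1+\tau)^{-1/2}.
$$

If there is no such unique index, declare the task to be new.

Let $e$ be the true task. Every pool task other than $e$ is independent of $V$, and its projection has a uniform direction in $\mathbb R^k$. All these cosines are therefore $O(\sqrt{\log N_0/k})=o(1)$, with probability tending to one.

On the other hand, $(e,\omega)$ is a uniformly random orthonormal pair. The Gram matrix of $\sqrt{d/k}\,(\Pi e,\Pi\omega)$ thus tends to $I_2$, and $\cos(\Pi V,\Pi e)\to(1+\tau)^{-1/2}$. So the declaration is correct with probability tending to one, both for pool tasks and for fresh tasks.

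**Step 3: allocating the heads.** By continuity of $F$, we can choose shares $b',b''\ge0$ and a proportion $\pi\in[0,1]$ with

$$
\pi b'+(1-\pi)b''<b
$$

such that $\pi F(b')+(1-\pi)F(b'')$ is as close as we wish to $\check F(b)$.

Split the pool in proportions $\pi$ and $1-\pi$. Divide each part with a positive share into groups as in Step 1, with one head per group. Tasks with share zero, new tasks, and the $O(d)=o(N_0)$ leftover tasks use the default head. The number of heads is at most

$$
\big(\pi b'+(1-\pi)b''+o(1)\big)\frac{N_0}d+k+1\le H .
$$

The readout runs Step 2 and then applies the scalar readout of Step 1 to the selected head. It is bounded, so wrong declarations cost $o(1)$.

Let the approximation errors tend to zero slowly. Then the expectation of $\mathcal E_M$ over the pool tends to $\check F(b)$, and $\mathcal E_G\to F(0)$ in probability. Together with Theorem 1, this gives $\mathcal E_M\to\check F(b)$ and $\mathcal E_H^\star\to\check F(b)$ in probability. ∎

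## Appendix C. Proofs of Corollary 1 and Theorem 3

### C.1 Selective memorization

Let $z_0:=1/(1+\tau)$, which exceeds $1/2$ when $\tau<1$. Equation (1) can be written as $b'=(1+\tau)(z_0-z)/(z(1-z))$ with $z=z(b')$. So the gain per unit share is

$$
s(b'):=\frac{F(0)-F(b')}{b'}=\frac{\Psi(\tau z_0)-\Psi(\tau z)}{z_0-z}\cdot\frac{z(1-z)}{1+\tau}.
$$

As $b'$ increases to $b_*$, $z$ decreases from $z_0$ to $1/2$. The first factor is positive, and it does not decrease because $\Psi$ is concave. The second factor increases strictly. Moreover $s(b')\to0$ as $b'\to\infty$. Hence $s$ attains its maximum $s_*$, and only at points $b'\ge b_*$.

The line $\ell(b'):=F(0)-s_*b'$ lies below $F$. It touches $F$ at zero and at the maximizers of $s$, and it is strictly below $F$ on $(0,b_*)$. Thus $\check F=\ell$ on $[0,b_*]$, and $\check F(b)<F(b)$.

Now suppose $\mathcal E_M\to\ell(b)$, and take the shares of Theorem 1. Writing a bar for the average over the pool,

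$$
\mathcal E_M\ge\overline{F(b_j)}-o(1)\ge\overline{\ell(b_j)}-o(1)\ge\ell(b)-o(1).
$$

Each inequality is therefore asymptotically tight. Since the first two hold task by task, up to $o(N_0)$ exceptions, we obtain

$$
\overline{|\mathcal E_j-F(b_j)|}\to0,\qquad\overline{(F-\ell)(b_j)}\to0,\qquad\overline{b_j}\to b .
$$

So all but $o(N_0)$ shares are either $o(1)$ or at least $b_*-o(1)$. By Markov's inequality, the second kind make up a fraction at most $b/b_*+o(1)$. This proves the general statement.

For the linear teacher, $\tau=1/\alpha$ and $F=\tau z$, so $s=\tau z(1-z)/(1+\tau)$. Its unique maximizer is $b_*$. This gives $\ell(b')=(1-b'/4)/(1+\alpha)$ and $F(b_*)=1/(2\alpha)$.

The gap $F-\ell$ vanishes only at $0$ and $b_*$, and it grows linearly at infinity. Hence the average distance from $b_j$ to $\{0,b_*\}$ tends to zero. The limit $\overline{b_j}\to b$ then fixes the two fractions.

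Finally, the right side of (1) is decreasing in $z$, and it is convex where $(1-z)^3\ge\tau z^3$. This holds for $z\le1/2$ if $\tau<1$, and for all $z\le z_0$ if $\tau\ge1$. So $F$ is convex on $[b_*,\infty)$ in the first case, where it is tangent to $\ell$ at $b_*$, and on $[0,\infty)$ in the second. This gives the last assertion. ∎

### C.2 A fixed number of heads

**Lower bound.** As $\tau\to0$, Eq. (1) gives $z(b')\to\min(1,1/b')$. Also $\Psi'(0)=\sum_kkc_k^2=\mathbb E[\sigma_\star'(G)^2]$. Hence

$$
\alpha F(b')\to\Lambda\min(1,1/b').
$$

The convergence is uniform on $[0,\infty)$, because the functions are nonnegative and monotone, and the limit is continuous and vanishes at infinity. So the convex envelopes converge as well. The envelope of $\min(1,1/b')$ is $\psi$, and Theorem 1 gives the lower bound.

**Upper bound.** Use the identity as head $0$. If $H\ge2$, form $H-1$ disjoint groups, each of $(\vartheta+o(1))d$ tasks, where

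$$
\vartheta:=\min\Big(\frac12,\frac\kappa{H-1}\Big).
$$

Let head $a$ be the orthogonal projector $P_a$ on the span of group $a$.

Put $\theta:=\tau^{9/20}$. If exactly one $a\ge1$ satisfies $|u_a-u_0|\le\theta$, set $\widehat g:=u_a$. Otherwise set $\widehat g:=u_0$. The readout returns $\sigma_\star(\widehat g)$.

The *intended head* of a task is that of its group, or head $0$ if it has no group. Limits in $d$ below are in probability over the pool. All outputs have uniformly bounded moments, by (F1) and $\|P_a\|_{\rm op}\le1$.

The difference $u_0-u_a=x_0^\top(I-P_a)V$ is asymptotically a centered Gaussian. Its variance is $\tau(1-\vartheta)$ if the task belongs to group $a$, and $(1+\tau)(1-\vartheta)\ge\frac12$ otherwise. So for small $\tau$, the limiting probability of selecting an unintended head is $O(\theta)$.

We always have $|\widehat g-u_0|\le\theta$. With $g:=e_j^\top x_0$, the limiting $L^4$ norm of $\sigma_\star(\widehat g)-\sigma_\star(g)$ is therefore $O(\theta)$. By Cauchy–Schwarz, unintended selections contribute $O(\theta^{5/2})=O(\tau^{9/8})=o(\tau)$ to the error.

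Let $G,G'$ be independent standard Gaussians. The pair formed by $g$ and the intended output converges in law to $(G,G+\sqrt{\tau\vartheta}\,G')$ for grouped tasks, and to $(G,G+\sqrt\tau\,G')$ for the others. By dominated convergence,

$$
\mathbb E\big[(\sigma_\star(G+rG')-\sigma_\star(G))^2\big]=r^2\,\mathbb E[\sigma_\star'(G)^2]+o(r^2)\qquad(r\to0).
$$

The grouped tasks form a fraction $(H-1)\vartheta/\kappa$ of the pool. Averaging over the pool, the limit of $\alpha\mathcal E_M$ is at most

$$
\Lambda\Big(1-\frac{H-1}\kappa\,\vartheta(1-\vartheta)\Big)+o_\alpha(1)=\Lambda\,\psi\Big(\frac{H-1}\kappa\Big)+o_\alpha(1).
$$

For $H=1$ there are no groups, and the same computation gives $\Lambda=\Lambda\psi(0)$. ∎
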